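# Minimax Regret of Bilinear Matching Bandits for Every Number of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bilinear matching bandit, a learner repeatedly matches $M$ users to $N\ge M$ items and observes a noisy reward $x^\top\Theta^\star y$ for each matched pair, where $\Theta^\star\in\mathbb R^{d_1\times d_2}$ is unknown. Cho and Oh proved the regret bound $\widetilde O(d_2\sqrt{d_1MT}+Md_1d_2)$ and showed that its first term is tight when $N\ge M2^{d_2}$. We improve both terms. Let $p=d_1d_2$, $\kappa=\min\{d_2,N,d_1N/M\}$ and $\ell=\min\{d_2,\log(eN/M)\}$. At unit noise and parameter scale, for every $N\ge\max\{M,2\}$ and $T\ge p^3$, the minimax regret in their model is
$$\widetilde\Theta\big((\kappa\ell)^{1/4}\sqrt{pMT}+M\sqrt p+p\big).$$
When the contexts are fixed in advance and the noise is independent, the first term becomes $\sqrt{\ell pMT}$. This rate is attained with $O(\log(2MT))$ maximum-weight matching computations per round.

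## 1 Introduction

Platforms that assign users to items of limited capacity must learn the value of a match from the assignments they make. Cho and Oh [6] model this task as a bilinear matching bandit. With noise level $\sigma_\eta$ and reward scale $B$, their algorithm HybridRRD has regret
$$\widetilde O\big(\sigma_\eta d_2\sqrt{d_1MT}+BMd_1d_2\big)\tag{1}$$
on arbitrary context sequences.

This leaves two statistical questions open. The lower bound for the first term of (1) needs exponentially many items, so it does not cover markets of moderate size. The second term, which dominates when there are many users, has no matching lower bound. We show that both terms can be reduced, and we identify their correct orders.

Our approach splits each matching in two. A few edges, called probes, explore new directions. The remaining users are matched by a selector that faces only well-measured edges, except in a small number of rounds. In those rounds they follow an estimate whose total squared movement is at most $B^2$.

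Our contributions are as follows, with $p,\kappa,\ell$ as in the abstract.

- **Leading term.** Under the assumptions of [6], we replace $d_2\sqrt{d_1}$ by $(\kappa\ell)^{1/4}\sqrt{d_1d_2}$. For polynomially many items this saves a factor of at least $d_2^{1/4}$, up to logarithms.
- **Additive term.** We replace $BMp$ by $B(M\sqrt p+p)$. The bound also has a term $\sigma_\eta p^2\sqrt M$, which the leading term absorbs once $T\ge p^3$.
- **Oblivious instances.** An efficient algorithm attains the smaller leading term $\sigma_\eta\sqrt{\ell pMT}$, with the same improvement of the additive term.
- **Lower bounds.** Both leading terms and the additive term are optimal up to logarithms for every $N\ge\max\{M,2\}$, including $N=M$.

For example, take $d_1=d_2=d$, $\sigma_\eta=B=1$ and $T\ge d^6$, and let $N\ge d$ be polynomial in $dM$.

| Setting | Regret, up to logarithms |
|---|---|
| Upper bound of [6] | $d^{3/2}\sqrt{MT}+Md^2$ |
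| Minimax, same model | $d^{5/4}\sqrt{MT}+Md$ |
| Minimax, oblivious instances | $d\sqrt{MT}+Md$ |

## 2 Related Work

**Contextual combinatorial semi-bandits.** Applied to Kronecker features, the bound of Takemura et al. [11] is $\widetilde O(p\sqrt{MT}+pM)$. The regression reduction of Qin and Zhang [10], with $MN$ base arms, gives $\widetilde O(M\sqrt{NpT})$. Cho and Oh [6] obtain (1) by decomposing the design matrix over users. We use their decomposition and also apply it over items, which produces the entry $d_1N/M$ in $\kappa$.

**Adaptive action sets.** The closest work in technique is Jin [9]. It shows that $K$-armed linear bandits in dimension $d\ge K$ with adaptive action sets have minimax regret $\widetilde\Theta(K^{1/4}\sqrt{dT})$ for $T\ge d^2$, and it also treats $K\ge d$. We take three ideas from that paper:

- experts that repair a shared ridge estimate;
- a bonus that moves uncertainty onto the played action;
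- a lower bound that hides a Gaussian action correlated with the posterior error, including its product form.

Jin's results concern one action per round. Even for $M=1$ they give the factor $\min\{N,d_1d_2\}^{1/4}$ here, where we obtain $\min\{N,d_2\}^{1/4}$, ignoring logarithms of $N$. Our lower bound hides an entire matching among items shared by all users.

**Oblivious action sets.** Splitting the data into independent levels is due to Auer [3] and Chu et al. [7]. Wen, Han and Zhou [12] extend it to the choice of any $S$ arms and obtain $\widetilde O(\sqrt{dST})$. Their rule ranks individual arms, which does not respect matching constraints. We instead maintain gap estimates for whole matchings, with an invariant in the style of Agarwal et al. [2].

**Parallel bandits.** Chan et al. [5] bound the cost of simultaneous actions by a burn-in term, isolating the rounds in which the design grows quickly. Charging each such round its worst-case regret gives $BMp$. Our probing step avoids that charge.

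## 3 Preliminaries

### 3.1 Notation

Write $[n]=\{1,\dots,n\}$ and $\|u\|_A^2=u^\top Au$, and let $A^\dagger$ be the pseudoinverse. Throughout,
$$p=d_1d_2,\qquad \kappa=\min\{d_2,\,N,\,d_1N/M\},\qquad \ell=\min\{d_2,\,\log(eN/M)\},$$
so $1\le\ell\le\kappa\le d_2$. The letters $c,C$ denote positive numerical constants. Tildes hide powers of $\log(2pMT/\delta)$ and no dependence on $N$.

### 3.2 Problem Formulation

In round $t\in[T]$ the learner sees $x_{t,1},\dots,x_{t,M}\in\mathbb R^{d_1}$ and $y_{t,1},\dots,y_{t,N}\in\mathbb R^{d_2}$. It picks an injection $\pi_t:[M]\to[N]$ and observes
$$r_{t,i}=x_{t,i}^\top\Theta^\star y_{t,\pi_t(i)}+\eta_{t,i},\qquad i\in[M].$$
Edge $(i,j)$ has feature $z=y_{t,j}\otimes x_{t,i}$ and mean $z^\top\theta^\star$, where $\theta^\star=\mathrm{vec}(\Theta^\star)$. We refer to edges by their features, counted with multiplicity, and write $r_z$ for the reward of a played edge.

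For a full or partial matching $\pi$, let $a_t(\pi)=\sum_{z\in\pi}z$ and $F_t(\pi)=a_t(\pi)^\top\theta^\star$. With the maximum taken over full matchings, the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[\max_\pi F_t(\pi)-F_t(\pi_t)\big].$$

### 3.3 Assumptions

Let $\mathcal F_t$ be generated by the past and the round-$t$ contexts. The assumptions are those of [6], after rescaling the contexts.

**Assumption 1.** All contexts have Euclidean norm at most $1$, and $\|\Theta^\star\|_F\le B$.

**Assumption 2.** Given $\mathcal F_t$, $\pi_t$ and $\eta_{t,1},\dots,\eta_{t,i-1}$, the noise $\eta_{t,i}$ is centered and $\sigma_\eta$-sub-Gaussian.

**Definition 3.** An *adaptive instance* is any instance satisfying these assumptions. Its contexts may depend on $\Theta^\star$, the past and private randomness. An instance is *oblivious* if, in addition, its contexts are fixed in advance and $\eta_{t,i}=\varepsilon_{t,i,\pi_t(i)}$ for an array $(\varepsilon_{t,i,j})$ of independent centered $\sigma_\eta$-sub-Gaussian variables.

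Let $\mathfrak R^{\rm ad}\ge\mathfrak R^{\rm ob}$ be the minimax expected regrets over the two classes.

## 4 Algorithm

Fix $\delta\in(0,1)$ and set
$$\sigma=\max\Big\{\sigma_\eta,\frac B{pMT}\Big\},\qquad \lambda=(pMT)^{-2},\qquad \rho=\min\Big\{1,\frac{\sqrt p}M\Big\},$$
$$K=p\log\Big(1+\frac{MT}{\lambda p}\Big),\qquad R=\sigma\sqrt{4p+K+2\log(1/\delta)},\qquad n_0=M\min\{2N,5^{d_2}\}.$$
Then $K=\widetilde O(p)$, $R=\widetilde O(\sigma\sqrt p)$ and $\log n_0=\widetilde O(\ell)$. Ties are broken by fixed rules.

**Algorithm 1 (probing).** Start from $A_1=\lambda I$ and $\bar\theta_1=\phi_1=0$. In round $t$:

1. Set $A=A_t$ and $E_t=\emptyset$. While some edge $z$ sharing no user or item with $E_t$ has $\|z\|_{A^{-1}}^2>\rho$, add it to $E_t$ and add $zz^\top$ to $A$. The edges of $E_t$ are the *probes*. Set $A_{t+1}=A$.
2. Let $\Pi_t$ be the set of matchings of the remaining users into the remaining items. If $\det A_{t+1}>2\det A_t$, call the round *doubling* and choose $\pi_t'\in\Pi_t$ maximizing $a_t(\pi)^\top\phi_t$. Otherwise call it *regular* and obtain $\pi_t'\in\Pi_t$ from a selector.
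3. Play $E_t\cup\pi_t'$. Set $\bar\theta_{t+1}=A_{t+1}^{-1}\sum_{t'\le t}\sum_{z\in E_{t'}}zr_z$. Let $\phi_{t+1}$ be the Euclidean projection of $\phi_t$ onto $\{\theta:\|\theta-\bar\theta_{t+1}\|_{A_{t+1}}\le R\}$.

Both selectors rely on the following finite sets.

**Lemma 4 (Test directions).** *For each round $t$ and each $V\succ0$ there is a set $\mathcal U_t(V)$ of at most $n_0$ vectors, each with $\|u\|_{V^{-1}}=1$, with the following property. If $b\ge0$ and $u^\top w\le b$ for all $u\in\mathcal U_t(V)$, then $|z^\top w|\le2b\|z\|_{V^{-1}}$ for every edge $z$ of round $t$.*

**Repair selector.** Let $V_t=\lambda I+\sum zz^\top$ and $b_t=\sum zr_z$, summed over all edges played before round $t$. Put $\bar\sigma=\sigma\sqrt M$, $\hat\theta_t=V_t^{-1}b_t$, and
$$\hat F_t(\pi)=a_t(\pi)^\top\hat\theta_t,\qquad \omega_t(\pi)=\sum_{z\in\pi}\|z\|^2_{V_t^{-1}},\qquad W_t(\pi)=\sqrt{M\omega_t(\pi)}.$$
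Let $\pi_t^+$ maximize $\hat F_t+3RW_t$ over $\Pi_t$. If $RW_t(\pi_t^+)>\bar\sigma$, call the round *wide* and return $\pi_t^+$. Otherwise call it *narrow* and restrict attention to
$$\mathcal K_t=\{\pi\in\Pi_t:\ RW_t(\pi)\le2\bar\sigma,\ \hat F_t(\pi)\ge\hat F_t(\pi_t^+)-3\bar\sigma\},$$
which contains $\pi_t^+$.

Set $\beta=\sigma(\kappa\ell)^{1/4}$. An *expert* $\xi\in\mathcal E$ is a list of at most $R^2/\beta^2$ pairs $(t',k)\in[T]\times[n_0]$. Let $u_{t',k}$ be the $k$th element of $\mathcal U_{t'}(V_{t'})$, or $0$ if there is none. The expert's estimate and recommendation are
$$\theta_t^\xi=V_t^{-1}\Big(b_t-\beta\sum_{(t',k)\in\xi,\ t'\le t}u_{t',k}\Big),\qquad \pi_t^\xi\in\arg\max_{\pi\in\mathcal K_t}\big[a_t(\pi)^\top\theta_t^\xi+2\beta W_t(\pi)\big].$$
Experts start with weight $1$. In a narrow round, draw an expert in proportion to its weight and return its recommendation $\pi_t'$. Let $H_t=\mathbb E[\sum_{z\in\pi_t'}zz^\top\mid\mathcal F_t]$ and define
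$$\hat g_t(\pi)=\hat F_t(\pi)-\hat F_t(\pi_t^+)+4\beta W_t(\pi)+a_t(\pi)^\top H_t^\dagger\sum_{z\in\pi_t'}z\,(r_z-z^\top\hat\theta_t),$$
$$v_t(\pi)=81\bar\sigma^2+5\sigma^2\|a_t(\pi)\|^2_{H_t^\dagger}.$$
Then multiply the weight of each $\xi$ by $\exp(X_{t,\xi})$, where
$$X_{t,\xi}=\mathrm{clip}_{[-1,1]}\big(\gamma\hat g_t(\pi_t^\xi)\big)+2\min\{1,\gamma^2v_t(\pi_t^\xi)\}.$$
Here $\gamma=(9\bar\sigma)^{-1}\min\{1,\sqrt{\Lambda/(\kappa T)}\}$ and $\Lambda=\log(|\mathcal E|/\delta)$. The variance bonus follows EXP4.P [4]. Clipping removes the need for forced exploration.

**Layered selector.** Set $S=\lceil\log_2(2MT)\rceil$, $\epsilon_s=2^{2-s}BM$ and $\beta_0=\sigma\sqrt{2\log(TSn_0/\delta)}$. Level $s\in[S]$ holds an initially empty set $\mathcal D_s$ of observed edges. In a regular round, let
$$V_{t,s}=\frac{\beta_0^2}{R^2}A_t+\sum_{z\in\mathcal D_s}zz^\top,\qquad \theta_{t,s}=\bar\theta_t+V_{t,s}^{-1}\sum_{z\in\mathcal D_s}z\,(r_z-z^\top\bar\theta_t),$$
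$$c_s(\pi)=4\beta_0\sum_{z\in\pi}\|z\|_{V_{t,s}^{-1}},\qquad \hat\Delta_1\equiv0,\qquad \hat\Delta_{s+1}(\pi)=\max_{\tilde\pi\in\Pi_t}\big(a_t(\tilde\pi)-a_t(\pi)\big)^\top\theta_{t,s}.$$
For $s=1,\dots,S$ in turn, maximize $12c_s-\hat\Delta_s$ over $\Pi_t$. At the first level where the maximum is at least $\epsilon_s$, return the maximizer and add its observations to $\mathcal D_s$. If there is no such level, return a minimizer of $\hat\Delta_{S+1}$ and store nothing.

**Computational aspects.** Up to constants, every objective in the layered selector is a sum over edges. A round therefore needs at most $2S$ maximum-weight matchings, one projection onto an ellipsoid, and polynomial-time linear algebra. The repair selector takes exponential time, as do the algorithms of [9].

## 5 Regret Analysis

### 5.1 Regret Upper Bound

**Theorem 5 (Upper bounds).** *Each of the following holds with probability at least $1-6\delta$.*

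*(a) On every adaptive instance, Algorithm 1 with the repair selector has*
$$\mathrm{Reg}(T)=\widetilde O\Big(\sigma_\eta(\kappa\ell)^{1/4}\sqrt{pMT}+B(M\sqrt p+p)+\sigma_\eta p^2\sqrt M\Big).$$

*(b) On every oblivious instance, Algorithm 1 with the layered selector has*
$$\mathrm{Reg}(T)=\widetilde O\Big(\sigma_\eta\sqrt{\ell pMT}+B(M\sqrt p+p)+\sigma_\eta p^{7/4}\sqrt M\Big).$$

The first term absorbs the last once $T\ge p^3$ in (a), and once $T\ge p^{5/2}$ in (b). These bounds and (1) involve only known quantities, so at shorter horizons the learner can run whichever algorithm has the smaller guarantee.

**Proof overview.** Let $\Delta_t(\pi)=\max_{\Pi_t}F_t-F_t(\pi)$ for $\pi\in\Pi_t$. The additive term comes from the following reduction.

**Lemma 6 (Probing).** *In a regular round, every remaining edge satisfies $\|z\|^2_{A_t^{-1}}\le2\rho$. If $\|\bar\theta_t-\theta^\star\|_{A_t}\le R$ for all $t\le T+1$, then for any selector,*
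$$\mathrm{Reg}(T)\le\sum_{t\ \mathrm{regular}}\Delta_t(\pi_t')+\frac{8BK}\rho+2BM\sqrt{2K}+8KRM\sqrt\rho.$$

A probe costs $O(B)$, because forcing one edge into a matching displaces at most two users. In a doubling round, the error of $\phi_t$ on the remaining edges is charged to the distance that $\phi_t$ then moves.

The leading term in (a) rests on a variance bound that holds for every sampling distribution.

**Lemma 7 (Two-sided leverage bound).** *Let $\mu$ be a distribution on $\Pi_t$ and $H=\mathbb E_{\pi\sim\mu}\sum_{z\in\pi}zz^\top$. Then $a_t(\pi)\in\mathrm{range}(H)$ on the support of $\mu$, and $\mathbb E_{\pi\sim\mu}\|a_t(\pi)\|^2_{H^\dagger}\le M\kappa$.*

Some expert predicts every edge within $2\beta\|z\|_{V_t^{-1}}$, and this inaccuracy costs $\widetilde O(\beta\sqrt{pMT})$. By Lemma 7, competing with that expert costs about $\sigma\sqrt{M\kappa T\Lambda}$, where $\Lambda=\widetilde O(\sigma^2p\ell/\beta^2)$. Our choice of $\beta$ balances the two. Appendices A and B give the proofs.

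### 5.2 Regret Lower Bound

**Theorem 8 (Lower bounds).** *Let $N\ge\max\{M,2\}$ and $T\ge p$.*

*(a) $\mathfrak R^{\rm ob}\ge cBM\sqrt p$. If $MT\ge p^2$, then also $\mathfrak R^{\rm ob}\ge cBp$.*

*(b) If $B\ge\sigma_\eta p/\sqrt{MT}$, then $\mathfrak R^{\rm ob}\ge c\,\sigma_\eta\sqrt{\ell pMT}$.*

*(c) If $B\ge\sigma_\eta p/\sqrt{MT}$, then $\mathfrak R^{\rm ad}\ge c\,\sigma_\eta\big(\kappa\ell/\log(ed_2)\big)^{1/4}\sqrt{pMT}$.*

The condition on $B$ is, up to a constant, the radius condition of [6].

**Proof sketch.** For (c), each phase shows several user types and one shared pool of Gaussian items. Each type has a hidden item correlated with the posterior error of its row of $\Theta^\star$. The pool alone reveals nothing about the hidden matching, and the phase ends before the rewards identify it. Serving a constant fraction of the users with at most $d_1$ types takes about $M/d_1$ copies of each item. This leaves room for about $d_1N/M$ distinct items, which explains the third entry of $\kappa$. Appendix C gives all three proofs.

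**Corollary 9 (Minimax regret).** *If $N\ge\max\{M,2\}$, $T\ge p^3$ and $B\ge\sigma_\eta p/\sqrt{MT}$, then, up to powers of $\log(2pMT)$,*
$$\mathfrak R^{\rm ad}\asymp\sigma_\eta(\kappa\ell)^{1/4}\sqrt{pMT}+B(M\sqrt p+p),\qquad \mathfrak R^{\rm ob}\asymp\sigma_\eta\sqrt{\ell pMT}+B(M\sqrt p+p).$$

*Proof.* Combine Theorem 8 with Theorem 5 at $\delta=1/(6MT)$, using $\mathrm{Reg}(T)\le2BMT$ on the failure event. ∎

## 6 Limitations

We do not claim that the last terms in Theorem 5 are optimal, so Corollary 9 leaves short horizons open. The repair selector settles the statistical rate but is not practical. The efficient selector needs fixed contexts and independent noise. The improved additive term uses the Frobenius bound in Assumption 1 and the fact that any user can be matched to any item. We report no experiments.

## 7 Conclusion

For horizons $T\ge p^3$, we have determined the minimax regret of bilinear matching bandits up to logarithms, for every number of items and for both adaptive and oblivious instances. The remaining questions are the rate at short horizons and whether the adaptive rate can be reached in polynomial time.

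# Appendix

## A Design and Confidence Lemmas

### A.1 Determinant potential

We have $\det(I+Y)\ge1+\mathrm{tr}\,Y$ for $Y\succeq0$, and $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$. Hence
$$V'\succeq V+\sum_{z\in\pi}zz^\top\quad\Longrightarrow\quad\min\Big\{1,\sum_{z\in\pi}\|z\|^2_{V^{-1}}\Big\}\le2\log\frac{\det V'}{\det V}.\tag{2}$$
If $V=\lambda I+\sum zz^\top$ over at most $MT$ edges, the AM–GM inequality gives $\log\det(V/\lambda)\le K$.

### A.2 Proof of Lemma 4

If $2N\le5^{d_2}$, take the vectors $\pm z/\|z\|_{V^{-1}}$ over all nonzero edges.

Otherwise, note that the edges of one user span a subspace of dimension at most $d_2$. In the norm $\|\cdot\|_{V^{-1}}$, its unit sphere has a $\frac12$-net of at most $5^{d_2}$ points. Take the union of these nets over users. The supremum $b^*$ of $z^\top w$ on one such sphere satisfies $b^*\le b+b^*/2$, so $b^*\le2b$. ∎

### A.3 Proof of Lemma 7

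For $H\succeq0$, the quantity $\Phi(a,H)=\sup_\nu(2\nu^\top a-\nu^\top H\nu)$ equals $\|a\|^2_{H^\dagger}$ if $a\in\mathrm{range}(H)$, and is infinite otherwise. It is subadditive in the pair $(a,H)$.

Let $k$ range either over users or over items. Let $z_k(\pi)$ be the edge of $\pi$ at $k$, or $0$ if there is none, and put $H_k=\mathbb E_\mu z_kz_k^\top$. Then $a_t(\pi)=\sum_kz_k(\pi)$ and $H=\sum_kH_k$. On the support of $\mu$ we have $z_k(\pi)\in\mathrm{range}(H_k)$, so
$$\Phi(a_t(\pi),H)\le\sum_k\|z_k(\pi)\|^2_{H_k^\dagger}<\infty.$$
The right side has expectation $\sum_k\mathrm{rank}(H_k)$. Over users this is at most $M\min\{d_2,N\}$. Over items it is at most $Nd_1$. ∎

### A.4 Ridge regression with repairs

The next lemma combines the method of mixtures [1] with the repair count of [9].

Consider any subset of the played edges whose membership is decided before the round's rewards are seen. Let $V=\lambda I+\sum zz^\top$ and $b=\sum zr_z$ be its running statistics. Let $\theta=V^{-1}(b+h)$, with $h=0$ initially. A *repair*, made after seeing the contexts of a round, replaces $h$ by $h-\beta u$, where $\|u\|_{V^{-1}}=1$ and $u^\top(\theta-\theta^\star)>\beta$. Let $m$ count the repairs so far.

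**Lemma 10.** *For any nonanticipating repair rule, with probability at least $1-\delta$, at all times $\|\theta-\theta^\star\|_V^2+m\beta^2\le R^2$.*

*Proof.* Put $w=V(\theta-\theta^\star)$ and
$$L=\det(V/\lambda)^{-1/2}\exp\frac{\|w\|^2_{V^{-1}}+m\beta^2}{2\sigma^2}=e^{m\beta^2/(2\sigma^2)}\Big(\frac\lambda{2\pi}\Big)^{p/2}\int e^{\nu^\top w/\sigma-\|\nu\|_V^2/2}\,d\nu.$$
A repair changes $\|w\|^2_{V^{-1}}$ by $\beta^2-2\beta u^\top(\theta-\theta^\star)<-\beta^2$. So it decreases $L$, and only finitely many repairs can occur in a row.

An observation with feature $z$ and noise $\eta$ multiplies the integrand by $\exp(\nu^\top z\eta/\sigma-(\nu^\top z)^2/2)$. By Assumption 2 this factor has conditional mean at most $1$.

Hence $L$ is a nonnegative supermartingale. It starts at no more than $e^{1/2}$, since $\lambda B^2\le\sigma^2$. By Ville's inequality, $L\le e^{1/2}/\delta$ at all times with probability at least $1-\delta$. Take logarithms and use $\log\det(V/\lambda)\le K$. ∎

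## B Regret Upper Bound

### B.1 Proof of Lemma 6

When step 1 ends, every remaining edge has $\|z\|^2_{A_{t+1}^{-1}}\le\rho$. In a regular round, the eigenvalues of $A_t^{-1/2}A_{t+1}A_t^{-1/2}$ are at least $1$ and have product at most $2$. So $A_{t+1}\preceq2A_t$, which gives the first claim.

*Probes.* Start from an optimal matching and give each probed user its item in $E_t$. At most $|E_t|$ other users lose their items, and they can take free items because $N\ge M$. At most $2|E_t|$ assignments change, so the regret of round $t$ is at most $4B|E_t|+\Delta_t(\pi_t')$. Applying (2) to each probe gives $\rho\sum_t|E_t|\le2K$. The probes therefore cost at most $8BK/\rho$.

*Doubling rounds.* There are at most $K/\log2\le2K$ of them. Every ellipsoid in step 3 contains $\theta^\star$, so the projection inequality gives
$$\|\phi_{t+1}-\phi_t\|_2^2\le\|\phi_t-\theta^\star\|_2^2-\|\phi_{t+1}-\theta^\star\|_2^2,\qquad\text{hence}\qquad\sum_t\|\phi_{t+1}-\phi_t\|_2^2\le B^2.$$
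Also $\|\phi_{t+1}-\theta^\star\|_{A_{t+1}}\le2R$. So every remaining edge satisfies
$$|z^\top(\phi_t-\theta^\star)|\le\|\phi_{t+1}-\phi_t\|_2+2R\sqrt\rho.$$
In a doubling round $\pi_t'$ is optimal for $\phi_t$, so $\Delta_t(\pi_t')$ is at most $2M$ times the right side. By Cauchy–Schwarz, these rounds contribute at most $2BM\sqrt{2K}+8KRM\sqrt\rho$. ∎

The hypothesis of Lemma 6 holds with probability at least $1-\delta$, by Lemma 10 applied to the probes without repairs. Since $1/\rho\le1+M/\sqrt p$ and $M\sqrt\rho\le p^{1/4}\sqrt M$, the last three terms of Lemma 6 total
$$\widetilde O\big(B(M\sqrt p+p)+\sigma p^{7/4}\sqrt M\big).\tag{3}$$
It remains to bound the regular rounds. We may do so with $\sigma$ in place of $\sigma_\eta$, since this changes the bounds of Theorem 5 by $\widetilde O(Bp)$.

### B.2 Proof of Theorem 5(a)

**Confidence events.** Apply Lemma 10 twice to the set of all played edges. Without repairs, it gives
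$$\|\hat\theta_t-\theta^\star\|_{V_t}\le R,\qquad\text{and hence}\qquad|\hat F_t-F_t|\le RW_t.\tag{4}$$
For the second application, in each round make repairs from $\mathcal U_t(V_t)$ for as long as one is possible. At most $R^2/\beta^2$ are made in total, so they form an expert $\xi^\star$. By Lemma 4,
$$|a_t(\pi)^\top\theta_t^{\xi^\star}-F_t(\pi)|\le2\beta W_t(\pi).\tag{5}$$
Both statements hold for all $t$ and $\pi$ with probability at least $1-2\delta$. The expert $\xi^\star$ depends on the whole run, so we will compete with all experts simultaneously.

**Wide rounds.** Let $\pi_t^\circ$ maximize $F_t$ over $\Pi_t$. By (4) and the definition of $\pi_t^+$,
$$F_t(\pi_t^\circ)+2RW_t(\pi_t^\circ)\le F_t(\pi_t^+)+4RW_t(\pi_t^+).\tag{6}$$
In a wide round, write $\omega=\omega_t(\pi_t^+)$. Then $\omega>\sigma^2/R^2$, and (6) gives
$$\Delta_t(\pi_t^+)\le4R\sqrt{M\omega}\le4R^2\sqrt M\,\omega/\sigma.$$
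By (2), the wide rounds with $\omega\le1$ cost at most $8KR^2\sqrt M/\sigma$. At most $2K$ wide rounds have $\omega>1$. Since $V_t\succeq A_t$, they have $\omega\le2M\rho$ and cost at most $4RM\sqrt{2\rho}$ each. The total is $\widetilde O(\sigma p^2\sqrt M)$.

**Narrow rounds.** Call a narrow round *valid* if (4) holds in it. Validity is determined by $\mathcal F_t$. In a valid round, (6) gives $RW_t(\pi_t^\circ)\le2\bar\sigma$, and therefore
$$\hat F_t(\pi_t^\circ)\ge F_t(\pi_t^+)-2\bar\sigma\ge\hat F_t(\pi_t^+)-3\bar\sigma.$$
Thus $\pi_t^\circ\in\mathcal K_t$. Define
$$g_t(\pi)=F_t(\pi)-\hat F_t(\pi_t^+)+4\beta W_t(\pi).$$
On $\mathcal K_t$ we have $|\hat F_t(\pi)-\hat F_t(\pi_t^+)|\le3\bar\sigma$ and $|F_t-\hat F_t|\le2\bar\sigma$. Also $4\beta W_t\le4\bar\sigma$, because $\beta\le\sigma\sqrt p\le R/2$. Hence $|g_t|\le9\bar\sigma\le1/\gamma$ on $\mathcal K_t$.

By (5) and the recommendation rule, $F_t(\pi_t^\circ)\le F_t(\pi_t^{\xi^\star})+4\beta W_t(\pi_t^{\xi^\star})$. Consequently
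$$\Delta_t(\pi_t')\le g_t(\pi_t^{\xi^\star})-g_t(\pi_t')+4\beta W_t(\pi_t').\tag{7}$$

**Moments.** Fix a valid round and an expert $\xi$. Write $\pi=\pi_t^\xi$ and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. All weights are positive, so $a_t(\pi)\in\mathrm{range}(H_t)$ by Lemma 7. It follows that $\mathbb E_t\hat g_t(\pi)=g_t(\pi)$.

With $k_z=a_t(\pi)^\top H_t^\dagger z$, the random part of $\hat g_t(\pi)$ is
$$\sum_{z\in\pi_t'}k_z\big(z^\top(\theta^\star-\hat\theta_t)+\eta_z\big).$$
We have $\sum_{z\in\pi_t'}(z^\top(\theta^\star-\hat\theta_t))^2\le R^2\omega_t(\pi_t')\le4\sigma^2$. The noises are martingale differences with conditional variance at most $\sigma^2$. So, given $\pi_t'$, the random part has second moment at most $5\sigma^2\sum_zk_z^2$. Since $\mathbb E_t\sum_zk_z^2=\|a_t(\pi)\|^2_{H_t^\dagger}$, we obtain
$$\mathbb E_t\hat g_t(\pi)^2\le v_t(\pi).$$
Lemma 7 also gives $\mathbb E_tv_t(\pi_t')\le86\kappa\bar\sigma^2$.

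**Exponential weights.** Abbreviate $g=g_t(\pi)$, $v=v_t(\pi)$, $\nu=\min\{1,\gamma^2v\}$ and $\psi=\mathrm{clip}(\gamma\hat g_t(\pi))$. The inequality $e^{\mathrm{clip}(x)}\le1+x+x^2$ holds for all real $x$, so
$$\mathbb E_te^{\pm\psi}\le1\pm\gamma g+\gamma^2v.$$
This yields
$$\mathbb E_te^{\gamma g-X_{t,\xi}}\le1,\qquad\mathbb E_te^{X_{t,\xi}}\le1+\gamma g+19\gamma^2v.\tag{8}$$
For the first inequality, if $\gamma^2v\le1$ then $\mathbb E_te^{-\psi}\le e^{-\gamma g+\nu}$. Otherwise $X_{t,\xi}\ge1\ge\gamma g$. For the second, use $e^{\psi+2\nu}\le e^\psi+e(e^2-1)\nu\le e^\psi+18\nu$.

Let $Z_t$ be the total weight before round $t$, and let $\bar g_t=\mathbb E_tg_t(\pi_t')$. Averaging the second inequality of (8) with the experts' weights gives
$$\mathbb E_t[Z_{t+1}/Z_t]\le\exp(\gamma\bar g_t+C\gamma^2\kappa\bar\sigma^2).$$
Apply Markov's inequality to the resulting supermartingales, with a union bound over $\xi$, and apply Azuma's inequality to $g_t(\pi_t')$. With probability at least $1-3\delta$, with all sums taken over valid rounds,
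$$\sum_t\big(\gamma g_t(\pi_t^\xi)-X_{t,\xi}\big)\le\Lambda\quad\text{for all }\xi,$$
$$\sum_t\log\frac{Z_{t+1}}{Z_t}\le\gamma\sum_t\bar g_t+C\gamma^2\kappa\bar\sigma^2T+\log\frac1\delta,$$
$$\sum_t\big(\bar g_t-g_t(\pi_t')\big)\le C\bar\sigma\sqrt{T\log(1/\delta)}.$$
When (4) holds throughout, every narrow round is valid. The second sum then equals $\log(Z_{T+1}/|\mathcal E|)$, and $\sum_tX_{t,\xi^\star}\le\log Z_{T+1}$. Therefore
$$\sum_t\big(g_t(\pi_t^{\xi^\star})-g_t(\pi_t')\big)\le\frac{2\Lambda}\gamma+C\gamma\kappa\bar\sigma^2T+C\bar\sigma\sqrt{T\Lambda}\le C\bar\sigma\big(\sqrt{\kappa T\Lambda}+\Lambda\big).\tag{9}$$

**Summation.** We have
$$\Lambda\le(R^2/\beta^2)\log(1+Tn_0)+\log(1/\delta)=\widetilde O\big(p\sqrt{\ell/\kappa}\big).$$
So (9) is $\widetilde O(\sigma(\kappa\ell)^{1/4}\sqrt{pMT}+\sigma p\sqrt M)$. In narrow rounds $\omega_t(\pi_t')\le4\sigma^2/R^2\le1$, so (2) and Cauchy–Schwarz give $\sum_t4\beta W_t(\pi_t')\le4\beta\sqrt{2KMT}$.

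Insert these bounds into (7), then add the wide rounds and (3). The total failure probability is at most $6\delta$. ∎

### B.3 Proof of Theorem 5(b)

**Independence.** Generate the run from $S+1$ independent copies of the noise array. Use copy $s$ for edges stored at level $s$, and copy $0$ for all other edges, including probes. Each edge's destination is decided before its reward is drawn, so the law of the run is unchanged.

Fix $s$ and condition on copies $0,\dots,s-1$. The probes depend only on the contexts, so all $A_t$ and $\bar\theta_t$ are fixed. The tests at levels $1,\dots,s$ use only the probes, the rewards stored at levels below $s$, and the features stored at levels up to $s$. By induction on $t$, the features stored at level $s$ are therefore fixed at all times. Their noises remain independent and $\sigma$-sub-Gaussian.

**Confidence.** We have
$$\theta_{t,s}-\theta^\star=\frac{\beta_0^2}{R^2}V_{t,s}^{-1}A_t(\bar\theta_t-\theta^\star)+V_{t,s}^{-1}\sum_{z\in\mathcal D_s}z\eta_z.$$
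Take the inner product with $u\in\mathcal U_t(V_{t,s})$. Since $V_{t,s}\succeq(\beta_0/R)^2A_t$, the first term contributes at most $(\beta_0/R)\|\bar\theta_t-\theta^\star\|_{A_t}$. This is at most $\beta_0$ under the hypothesis of Lemma 6.

The second term is conditionally $\sigma$-sub-Gaussian, because $\sum_z(u^\top V_{t,s}^{-1}z)^2\le1$. It exceeds $\beta_0$ with probability at most $\delta/(TSn_0)$. By a union bound and Lemma 4, outside a further event of probability $\delta$,
$$|a_t(\pi)^\top\theta_{t,s}-F_t(\pi)|\le c_s(\pi)\quad\text{for all }t,s,\pi.\tag{10}$$

**Gap estimates.** We claim that whenever round $t$ reaches level $s\le S+1$,
$$|\hat\Delta_s(\pi)-\Delta_t(\pi)|\le\tfrac12(\Delta_t(\pi)+\epsilon_s)\quad\text{for all }\pi\in\Pi_t.\tag{11}$$
For $s=1$ this follows from $\Delta_t\le2BM=\epsilon_1$.

Suppose (11) holds and level $s$ returns nothing. Then $12c_s\le\hat\Delta_s+\epsilon_s\le\frac32(\Delta_t+\epsilon_s)$, so the error in (10) is at most $(\Delta_t(\pi)+\epsilon_s)/8$. Hence $\max_\pi a_t(\pi)^\top\theta_{t,s}$ is within $\epsilon_s/8$ of $\max_{\Pi_t}F_t$. It follows that $|\hat\Delta_{s+1}-\Delta_t|\le\Delta_t/8+\epsilon_s/4$, which implies (11) for $s+1$.

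By (11), a matching returned at level $s$ has $\Delta_t\le2\hat\Delta_s+\epsilon_s\le24c_s$. If no level returns one, then $\Delta_t(\pi_t')\le\epsilon_{S+1}\le B/T$.

**Summation.** Fix $s$. Since $\beta_0\ge\sigma$,
$$\log\frac{\det V_{T+1,s}}{\det V_{1,s}}\le K':=p\log\Big(1+\frac{(1+R^2/\beta_0^2)MT}{\lambda p}\Big)=\widetilde O(p).$$
Consider the rounds stored at level $s$. By (2) and Cauchy–Schwarz, those with $\sum_{z\in\pi_t'}\|z\|^2_{V_{t,s}^{-1}}\le1$ satisfy $\sum_tc_s(\pi_t')\le4\beta_0\sqrt{2K'MT}$. There are at most $2K'$ others, and each has $c_s(\pi_t')\le4RM\sqrt{2\rho}$ by Lemma 6.

Summing over the $S$ levels and using $\beta_0=\widetilde O(\sigma\sqrt\ell)$, the regular rounds cost
$$\widetilde O\big(\sigma\sqrt{\ell pMT}+\sigma p^{7/4}\sqrt M\big)+B.$$
Adding (3) finishes the proof. ∎

## C Regret Lower Bound

In this appendix $\sigma=\sigma_\eta$, the noise is independent $\mathcal N(0,\sigma^2)$, and auxiliary symbols are local to each construction. Unspecified contexts and entries of $\Theta^\star$ are zero.

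### C.1 Proof of Theorem 8(a) and (b)

Let $m=\max\{1,\lfloor M/2\rfloor\}$, so that $m\ge M/3$ and $2m\le N$.

**Sign instances.** These are a blockwise version of the construction in [6]. Let $1\le k\le d_2$ with $m2^k\le N$. Choose $G=d_1\lfloor d_2/k\rfloor$ disjoint row segments of length $k$, so that $p/2\le Gk\le p$. Fill them with independent uniform signs times $\Delta$.

Each segment gets $\tau=\lfloor T/G\rfloor$ consecutive rounds, so $m\tau\ge MT/(6G)$. In these rounds, $m$ users have the basis vector of the segment's row as their context. All $N$ items are vectors of $\{\pm1/\sqrt k\}^k$ placed on the segment's columns, and each such vector appears at least $m$ times. Each wrong sign given to one of the $m$ users costs $2\Delta/\sqrt k$.

**The bound $BM\sqrt p$.** Take $k=1$ and $\Delta=B/\sqrt p$. In the first round of a segment, its sign is independent of the history. The expected regret is therefore at least $pm\Delta\ge BM\sqrt p/3$.

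**Part (b).** Take $k=\min\{d_2,\lfloor\log_2(N/m)\rfloor\}\ge\ell/3$ and $\Delta=\frac\sigma4\sqrt{k/(m\tau)}$. Then $\|\Theta^\star\|_F^2=Gk\Delta^2\le\sigma^2p^2/(MT)\le B^2$.

Two parameters differing in one sign give laws of the history with KL divergence $2m\tau\Delta^2/(k\sigma^2)=1/8$. By Pinsker's inequality, each chosen sign is wrong with probability at least $3/8$. The expected regret is at least
$$\tfrac38\,Gkm\tau\cdot\frac{2\Delta}{\sqrt k}=\tfrac3{16}\sigma Gk\sqrt{m\tau}\ge c\sigma\sqrt{\ell pMT}.$$

**The bound $Bp$.** If $d_1\ge2$, let $x_a=(e_1+e_a)/2$ for $a\in\{2,\dots,d_1\}$. If $d_1=1$, use the single vector $x_1=1/2$. Define $y_b$ in the same way. There are $n\in[p/4,p]$ pairs $(a,b)$.

Give each pair $\tau=\lfloor T/n\rfloor$ rounds, with $m$ users $x_a$ and $m$ items $y_b$. Since $MT\ge p^2$, we have $m\tau\ge p/6$. Consider
$$\Theta_0=-\tfrac B3e_1e_1^\top,\qquad\Theta_{ab}=\Theta_0+\tfrac{2B}3e_ae_b^\top,$$
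all of which have norm at most $B$. Under $\Theta_0$, every nonzero edge has mean $-B/12$, and the optimal matching avoids them all. Under $\Theta_{ab}$, the only change is that the nonzero edges in the rounds of $(a,b)$ have mean $B/12$.

Let $q_{ab}$ be the probability under $\Theta_0$ of playing a nonzero edge during the rounds of $(a,b)$. If every $q_{ab}\ge1/2$, the expected regret under $\Theta_0$ is at least $nB/24$.

Otherwise choose a pair with $q_{ab}<1/2$. The histories under $\Theta_0$ and $\Theta_{ab}$ have the same law until such an edge is played. So the expected regret under $\Theta_{ab}$ is at least $m\tau B/24$. Both cases give $cBp$. ∎

### C.2 Proof of Theorem 8(c)

**Parameters.** Let $v_0$ be a large integer constant. If $\kappa<v_0$, part (b) suffices. Otherwise we choose positive integers $u,r,k,v$, with $D=kv$, such that
$$v\ge v_0,\quad D\le d_2,\quad u\le\min\{d_1,v/2\},\quad rv^k\le N,\quad \frac M6\le ur\le M,\quad\min\{u,k\}=1,$$
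and $k^2v\ge c\kappa\ell/\log(ed_2)$.

- If $N/M\ge d_2$, then $\kappa=d_2$. Take $u=1$, $r=M$, $k=\lfloor\min\{d_2/v_0,\ \log(N/M)/\log d_2\}\rfloor$ and $v=\lfloor d_2/k\rfloor$. Then $v^k\le d_2^k\le N/M$ and $k^2v\ge kd_2/2$, while $k\ge c\ell/\log d_2$.
- If $N/M<d_2$, then $\ell\le\log(ed_2)$. Take $k=1$, $v=\lfloor\kappa\rfloor$, $r=\min\{M,\lfloor N/v\rfloor\}$ and $u=\min\{\lfloor M/r\rfloor,d_1,\lfloor v/2\rfloor\}$. If $r=M$, then $ur=M$. Otherwise $r\ge N/(2v)$, and $v\le d_1N/M$ gives $ur\ge\min\{M/2,M/2,N/6\}\ge M/6$.

Choose $G=\lfloor d_1/u\rfloor\lfloor d_2/D\rfloor$ disjoint $u\times D$ blocks of $\Theta^\star$, so that $p/4\le GuD\le p$. Set
$$H=\lfloor\sqrt v\rfloor,\quad\tau=\Big\lfloor\frac T{GH}\Big\rfloor,\quad n=r\tau,\quad s^2=\frac{\sigma^2kH}{72n},\quad\alpha=\frac1{s\sqrt H},\quad Q=GHun.$$
Since $GH\le p\le T$ and $D/4\le kH^2\le D$,
$$\frac{MT}{12}\le Q\le MT,\qquad \frac{c\,\sigma^2p}{MT}\le s^2\le\frac{\sigma^2p}{6MT}.\tag{12}$$
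Draw the entries of the blocks independently from $\mathcal N(0,s^2)$. We enforce the bound on $\|\Theta^\star\|_F$ at the end. Each block is used for $H$ consecutive phases of $\tau$ rounds.

**One phase.** Let $\theta_1,\dots,\theta_u\in\mathbb R^D$ be the rows of the current block. Let $\mathcal H$ be the learner's history, enlarged by the variables $Y,J$ of earlier phases, which are defined below. We maintain the invariant that, given $\mathcal H$, the rows are independent and
$$\theta_i\sim\mathcal N(m_i,\Sigma_i),\qquad\Sigma_i\preceq s^2I,\qquad\mathrm{tr}\,\Sigma_i^{-1}\le4D/s^2.\tag{13}$$
By Cauchy–Schwarz, (13) implies $\mathrm{tr}\,\Sigma_i\ge Ds^2/4$.

If $u=1$, work in an orthonormal eigenbasis of $\Sigma_1$. Split the coordinates into $k$ groups of size $v$, indexed by $h$. Since $\min\{u,k\}=1$, each $\Sigma_i$ is block diagonal, with blocks $\Sigma_{ih}$.

Using fresh standard Gaussian vectors $g_i$, the environment forms
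$$y_i^\star=\alpha(\theta_i-m_i)+(I-\alpha^2\Sigma_i)^{1/2}g_i.$$
For each $h$ it draws an independent uniform injection $J_h:[u]\to[v]$. It builds a $v\times v$ matrix $Y_h$ whose column $J_h(i)$ is the $h$th segment $y^\star_{ih}$ of $y_i^\star$, and whose other columns are fresh standard Gaussians. Let $I_h=\mathbb 1\{\|Y_h\|_{\rm op}\le3\sqrt v\}$.

Throughout the phase, the contexts are as follows.

- For each $i\in[u]$ there are $r$ users of type $i$, whose context is the basis vector of row $i$ of the block.
- For each $(j_1,\dots,j_k)\in[v]^k$ there are $r$ copies of the item $(I_1Y_1e_{j_1},\dots,I_kY_ke_{j_k})/(3\sqrt D)$, placed on the block's columns.

All contexts have norm at most $1$. Giving type $i$ the item with indices $(J_1(i),\dots,J_k(i))$ extends to a feasible matching, which we call planted.

Given $\mathcal H$, the vectors $y_i^\star$ are independent standard Gaussians. Each $\zeta_i:=\theta_i-\alpha\Sigma_iy_i^\star$ is jointly Gaussian with them and uncorrelated with them. Hence, given $\mathcal H$, the families $\zeta$, $Y$ and $J$ are independent, and $Y$ has independent standard Gaussian entries. Such a $v\times v$ matrix has operator norm above $2\sqrt v+x$ with probability at most $e^{-x^2/2}$ [8, Theorem II.13]. So $\mathbb P(I_h=1\mid\mathcal H)\ge1/2$.

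**The invariant.** When a block is first used, its rows still have the prior law. The likelihood of a phase, including $Y$ and $J$, is a product of Gaussian factors that each involve one row, and of factors that do not involve $\Theta^\star$. So the rows remain independent Gaussians. The precision of row $i$ grows by
$$\alpha^2(I-\alpha^2\Sigma_i)^{-1}+\sigma^{-2}\sum yy^\top,$$
where the sum is over the $n$ items assigned to type $i$. Since $\alpha^2\Sigma_i\preceq I/2$, this matrix has trace at most $2\alpha^2D+n/\sigma^2\le3D/(Hs^2)$. The initial trace is $D/s^2$, so (13) holds in all $H$ phases.

**The planted indices are rarely chosen.** Let $f_{ih}(j)$ be the fraction of the $n$ assignments of type $i$ whose item has $h$th index $j$. Put $f_{ih}=f_{ih}(J_h(i))$.

Condition on $\mathcal H$, on $\zeta$, on a value of $Y$ with $I_h=1$, and on all planted indices except $J_h(i)$. Then $J_h(i)$ is uniform on at least $v/2$ values. Value $j$ gives
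$$\theta_{ih}=\zeta_{ih}+\alpha\Sigma_{ih}Y_he_j,$$
and the rest of the block does not depend on $j$. Let $P_j$ be the resulting law of the phase. Let $P_0$ be its law with the same contexts and $\theta_{ih}=\zeta_{ih}$.

The $h$th segment $y$ of any item has $\|y\|_2^2\le1/k$. Therefore
$$\sum_j(\alpha y^\top\Sigma_{ih}Y_he_j)^2\le9v\alpha^2s^4/k.$$
By the chain rule, the average of $\mathrm{KL}(P_0\|P_j)$ over the possible $j$ is at most
$$\frac2v\cdot\frac n{2\sigma^2}\cdot\frac{9v\alpha^2s^4}k=\frac18.$$
Since $\sum_jf_{ih}(j)\le1$, Pinsker's and Jensen's inequalities bound the conditional mean of $f_{ih}$ by $2/v+1/4\le1/2$. Thus
$$\mathbb E[I_h(1-f_{ih})\mid\mathcal H]\ge1/4.\tag{14}$$

**Regret of a phase.** We have $\theta_{ih}^\top y^\star_{ih}=\zeta_{ih}^\top y^\star_{ih}+\alpha\|y^\star_{ih}\|^2_{\Sigma_{ih}}$. This exceeds both $0$ and $\theta_{ih}^\top Y_he_j$, for every $j\ne J_h(i)$, by at least $\alpha\,\mathrm{tr}\,\Sigma_{ih}-\mathrm{err}_{ih}$, where
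$$\mathrm{err}_{ih}=|\zeta_{ih}^\top y^\star_{ih}|+\alpha\Big|\|y^\star_{ih}\|^2_{\Sigma_{ih}}-\mathrm{tr}\,\Sigma_{ih}\Big|+\max_{j\ne J_h(i)}(\theta_{ih}^\top Y_he_j)_+.$$
We bound the means of the three terms, using $\alpha s\le1$.

- The first has mean at most $\mathbb E\|\zeta_{ih}\|_2\le\mathbb E\|\theta_{ih}\|_2+s\sqrt v$.
- The second has mean at most $\alpha s^2\sqrt{2v}\le s\sqrt{2v}$.
- Given $\mathcal H$ and $J$, the columns in the third are standard Gaussians independent of $\theta_i$. So it has mean at most $\sqrt{2\log v}\,\mathbb E\|\theta_{ih}\|_2$.

Also $\sum_h\mathbb E\|\theta_{ih}\|_2\le\sqrt k\,\mathbb E\|\theta_i\|_2\le ks\sqrt v$. Hence $\sum_h\mathbb E\,\mathrm{err}_{ih}\le Cks\sqrt{v\log v}$.

Comparing with the planted matching, the regret of the phase is at least
$$\frac n{3\sqrt D}\sum_{i,h}\Big[I_h(1-f_{ih})\,\alpha\,\mathrm{tr}\,\Sigma_{ih}-\mathrm{err}_{ih}\Big].$$
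By (13) and (14), and for $v_0$ large enough, its expectation is at least
$$\frac{nus}3\sqrt{\frac DH}\left(\frac1{16}-C\sqrt{\frac{H\log v}v}\right)\ge\frac{nus}{96}\sqrt{\frac DH}.$$
Summing over the $GH$ phases gives $\mathbb E\,\mathrm{Reg}(T)\ge\frac{Qs}{96}\sqrt{D/H}$.

**The parameter bound.** By (12), $2s\sqrt{GuD}\le\sigma p/\sqrt{MT}\le B$. Gaussian concentration then gives
$$\mathbb P(\|\Theta^\star\|_F>B)\le e^{-GuD/2}\le e^{-v/2}.$$
The regret is at most a sum of $Q$ terms of the form $2\|\theta_i\|_2$, so its $L^2$ norm is at most $2Qs\sqrt D$. By Cauchy–Schwarz, the event $\|\Theta^\star\|_F>B$ contributes at most $2Qs\sqrt D\,e^{-v/4}$ to the expected regret. For large $v_0$ this is at most half of the lower bound above.

Hence some fixed $\Theta^\star$ with $\|\Theta^\star\|_F\le B$, together with the context rule described above, is an adaptive instance on which
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{Qs}{192}\sqrt{\frac DH}\ge c\,\sigma(k^2v)^{1/4}\sqrt{pMT}\ge c\,\sigma\Big(\frac{\kappa\ell}{\log(ed_2)}\Big)^{1/4}\sqrt{pMT}.\qquad∎$$
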